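\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pn}[2]{\|#1\|_{\times,#2}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\cl}{\operatorname{cl}}

\title{Smooth function approximation and estimation by\\ $l_p$ path norm regularized deep networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks of unrestricted depth and width that are regularized only by the $l_p$ norm of their path weights, $0<p<1$. With the absolute value activation, a fixed bound on this norm suffices to approximate the $s$-smooth functions on $[0,1]^d$ to any accuracy when $s>\max\{1,d(1/p-1/2)\}$, and this threshold is sharp. With the ReLU activation, no fixed bound suffices for any non-affine smooth function. We deduce that least squares over all architectures, penalized through the path weights alone, attains the minimax rate up to logarithmic factors for every H\"older class, for compositions of sufficiently smooth functions and for analytic functions.

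\vskip.2cm\noindent{\bf Keywords}: deep neural networks, path norm regularization, absolute value activation, analytic functions, minimax rates
\end{abstract}

\section{Introduction}

The statistical theory of deep networks controls complexity in one of two ways. The first is to limit the size of the network. This gives nearly optimal rates for functions of any smoothness and for their compositions (\cite{SH}). The second is to leave the size free and to limit a norm of the weights, such as the path norm (\cite{NTS}, \cite{BK}, \cite{GRS}). This applies to overparametrized networks, but for piecewise linear activations it has so far given much weaker rates.

Approximation and regression by norm constrained deep ReLU networks are studied in \cite{JWY} and \cite{YZ1}, where the squared error decays at best like $n^{-1/2}$ in the sample size $n$. Shallow networks of any width are nearly minimax optimal for smoothness $s<(d+3)/2$ (\cite{YZ2}). Above $(d+3)/2$, a bounded path norm allows approximation to any accuracy (\cite{YZ1}), and Maiale \cite{Ma} recently lowered this threshold by $(d-1)/(4d+2)$ using a second hidden layer. Further smoothness does not improve the statistical guarantee. Indeed, a path norm ball contains a ball of shallow networks, on which no estimator converges uniformly faster than $n^{-(d+3)/(2d+3)}$ (\cite{PN}).

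Beknazaryan \cite{B} observed that the absolute value activation suits the path norm better than the ReLU. He constructed networks that $\eps$-approximate a class of analytic functions with path norm $O(\ln^{2d+5}\frac1\eps)$, so that size independent complexity bounds apply to them. Because of the obstruction above, such bounds cannot give the nearly parametric rate at which analytic functions can be estimated.

In this paper we remove the obstruction by measuring the path weights in $l_p$ with $p<1$. We show that (i) for the absolute value activation, a bounded $l_p$ path norm suffices for all analytic functions, and we find the critical smoothness at which it stops being sufficient; (ii) for the ReLU activation, and also at any fixed depth, it suffices for no non-affine smooth function; (iii) up to a logarithm, absolute value networks of all architectures together have the statistical complexity of a linear model whose coefficients are the path weights. It follows that one penalized least squares estimator, with no constraint on depth, width or sparsity, is nearly minimax optimal for all smoothness levels. We do not address the computation of this estimator.

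Path norms with $p\geq1$ are introduced in \cite{NTS}. Exponents $p<1$ are used in \cite{NN1} to find sparse shallow interpolants. Fast rates under non-convex penalties are obtained in \cite{OK} for networks of restricted depth and width, and in \cite{ZW} for sums of subnetworks of prescribed size. Approximation of analytic functions by circuits and formulas goes back at least to \cite{G}.

\textit{Notation:} We write $a(x)=|x|$ and $\sigma(x)=\max\{0,x\}$. The function $\cl(x)=(|x+1|-|x-1|)/2$ clips $x$ to $[-1,1]$. The uniform norm on $[0,1]^d$ is $\|\cdot\|_\infty$. For $s>0$ and $k=\lceil s\rceil-1$, the ball $\mathcal H^s_d(M)$ consists of the restrictions to $[0,1]^d$ of functions on $\R^d$ whose derivatives up to order $k$ are bounded by $M$ and whose derivatives of order $k$ are $(s-k)$-H\"older with constant $M$. The positive constants $c,C$ may change from line to line. They may depend on $d$, $p$ and the function class, but never on $\eps$, $n$ or the architecture.

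\section{The class of approximating networks}

For $\alpha\in\{a,\sigma\}$ let $\mathcal F_\alpha$ be the set of all networks
$$F(\x)=W_L\circ\alpha\circ W_{L-1}\circ\dots\circ\alpha\circ W_0(1,\x),\qquad \x\in[0,1]^d,$$
with one output, any depth $L\geq0$ and weight matrices of any sizes. As in \cite{B}, the biases are carried by the input coordinate $x_0=1$. A path $\pi$ selects one unit in each layer, from the input to the output, and its weight $w_\pi$ is the product of the matrix entries along it. The \textit{$l_p$ path norm} of $F$ is
$$\pn Fp=\Big(\sum_\pi|w_\pi|^p\Big)^{1/p}.$$
The sum is the $l_1$ norm of the product of the matrices with entries $|(W_l)_{ij}|^p$, so one forward pass computes it. The usual path norm is $\pn F1$, and $\pn Fp$ is non-increasing in $p$. From now on $0<p<1$.

It is convenient to write networks as trees. A \textit{formula} is an expression built from \textit{leaves} $wx_i$, with $w\in\R$ and $0\leq i\leq d$, by the operations $G+H$, $-G$ and $\alpha(G)$. We also admit the zero formula, which has no leaves. Since $\alpha$ is non-negative homogeneous, each network unrolls into a formula with one leaf of weight $\pm w_\pi$ for each path $\pi$. Conversely, a formula gives a network with the same weights up to sign: give each leaf its own unit in the first hidden layer, and equalize depths by passing non-negative values through edges of weight $1$. We therefore treat formulas as networks. Replacing the leaf weights $w_\pi$ by $w'_\pi$ gives a formula $F'$ with
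\begin{equation}\label{pert}
\|F-F'\|_\infty\leq\sum_\pi|w_\pi-w'_\pi|.
\end{equation}

For a continuous function $f$ on $[0,1]^d$ put
$$\nu(f)=\sup_{\eps>0}\ \inf\big\{\pn Fp^p:\ F\in\mathcal F_a,\ \|F-f\|_\infty\leq\eps\big\}.$$
Thus $\nu(f)<\infty$ means that one bound on the $l_p$ path norm serves for every accuracy. For $t\in\R$ and for uniformly convergent series, the definition gives
\begin{equation}\label{rules}
\nu(tf)=|t|^p\nu(f),\qquad \nu(|f|)\leq\nu(f),\qquad \nu\Big(\sum_kf_k\Big)\leq\sum_k\nu(f_k).
\end{equation}

Our starting point is the representation $g(x)=1-|2x-1|$ of the tent map used in \cite{B}. Let $g_j$ be the $j$-fold composition of $g$. For a function $u$ with values in $[0,1]$ we have $\nu(g\circ u)\leq2+2^p\nu(u)$, and hence
\begin{equation}\label{saw}
\nu(g_j\circ u)\leq C2^{jp}(1+\nu(u)).
\end{equation}
The identity $x^2=x-\sum_{j\geq1}4^{-j}g_j(x)$ on $[0,1]$ (\cite{Y}) now yields
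\begin{equation}\label{square}
\nu(u^2)\leq C\sum_{j\geq0}2^{-jp}(1+\nu(|u|))\leq C(1+\nu(u))\qquad\text{if }\|u\|_\infty\leq1 .
\end{equation}
So the path weights of the squaring network are summable to every positive power. The next section shows how far this property extends.

\section{Main results}

We first bound the cost of storing arbitrary values on a grid. For $N>0$ and $\bb\in\R^d$ consider the separated cells
$$Q_\bk(N,\bb)=\{\x\in[0,1]^d:\ N\x+\bb-\bk\in[0,1/2]^d\},\qquad\bk\in\Z^d,$$
and define the critical smoothness
$$s_p=\max\Big\{1,\ d\Big(\frac1p-\frac12\Big)\Big\}.$$
We have $s_p>1$ unless $d=1$ and $p\geq2/3$.

\begin{lemma}\label{grid}
Let $s_p>1$. For any $N>0$, $\bb\in\R^d$ and numbers $v_\bk\in[-1,1]$ there is a continuous function $h:[0,1]^d\to[-1,1]$ that equals $v_\bk$ on each $Q_\bk(N,\bb)$ and satisfies
$$\nu(h)\leq C(1+N)^{d(1-p/2)}\ln^C(3+N).$$
\end{lemma}

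Up to the logarithm, this is the cost of $N^d$ paths of weight $N^{-d/2}$. A sum of separate bumps would instead use $N^d$ paths of weight about $N$. The saving leads to the exact exponent of
$$B_{p,s}(\eps)=\sup_{f\in\mathcal H^s_d(1)}\ \inf\big\{\pn Fp:\ F\in\mathcal F_a,\ \|F-f\|_\infty\leq\eps\big\}.$$

\begin{theorem}\label{main}
As $\eps\to0$, the quantity $B_{p,s}(\eps)$ stays bounded if $s>s_p$ and tends to infinity if $s<s_p$. If $s_p>1$ and $s\leq s_p$, then for all sufficiently small $\eps$
$$c\,\eps^{1-s_p/s}\ln^{-1/p}\frac1\eps\ \leq\ B_{p,s}(\eps)\ \leq\ C\,\eps^{1-s_p/s}\ln^C\frac1\eps .$$
\end{theorem}

In particular, a function that is analytic near $[0,1]^d$ is approximated with bounded $l_p$ path norm for every $p$. Both the absolute value activation and unbounded depth are needed for this.

\begin{theorem}\label{relu}
There is $\kappa=\kappa(p)>0$, with $\kappa\geq\frac{1-11p}{10p}$, such that the following holds. Let $f\in C^2([0,1]^d)$ be non-affine. Then there is $c=c(f,p)>0$ such that, for all sufficiently small $\eps$, every network $F$ with $\|F-f\|_{L^1([0,1]^d)}\leq\eps$ satisfies
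\begin{align*}
\pn Fp&\geq c\,\eps^{-\kappa}&&\text{if }F\in\mathcal F_\sigma,\\
\pn Fp^p&\geq c\,4^{-L}\eps^{-(1-p)/2}&&\text{if }F\in\mathcal F_a\text{ has depth }L.
\end{align*}
\end{theorem}

We turn to the complexity of $\mathcal F_a$. For an integer $n\geq3$ let
$$D(F)=\sum_\pi\ln\big(1+n^{p/2}|w_\pi|^p\big),$$
which is a soft count of the paths of weight above $n^{-1/2}$. Since $\ln(1+t)\leq t^\theta/\theta$ for $0<\theta\leq1$,
\begin{equation}\label{dom}
D(F)\leq\frac pq\,n^{q/2}\pn Fq^q\qquad\text{for all }0<q\leq p .
\end{equation}
The next lemma gives both the lower bound in Theorem \ref{main} and our statistical results.

\begin{lemma}\label{offset}
There is a constant $A\geq1$, depending only on $p$, with the following property. Let $\x_1,\dots,\x_n\in[0,1]^d$, let $\phi_1,\dots,\phi_n:\R\to\R$ be $1$-Lipschitz, and put $\Phi(F)=(\phi_i(F(\x_i)))_{i\leq n}$. For a standard Gaussian vector $\xi\in\R^n$,
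$$\E\sup_{F\in\mathcal F_a}\Big\{\langle\xi,\Phi(F)\rangle-\frac12\|\Phi(F)\|_2^2-A\ln(nd)\,D(F)\Big\}\leq5 .$$
\end{lemma}

Suppose that we observe $Y_i=f(X_i)+\xi_i$, $i=1,\dots,n$, where $|f|\leq1$, the $X_i$ have an arbitrary distribution $P$ on $[0,1]^d$, the $\xi_i$ are standard Gaussian, and all these variables are independent. Put $\lambda=30A\ln(nd)/n$ and let $\pen$ be one of the penalties
$$\pen_1(F)=\lambda n^{p/2}\pn Fp^p,\qquad\qquad\pen_2(F)=\lambda D(F).$$
Let $\widehat F$ be a measurably chosen network that minimizes
$$\frac1n\sum_{i=1}^n(Y_i-F(X_i))^2+\pen(F)$$
over the whole of $\mathcal F_a$, up to an error $1/n$. We estimate $f$ by $\cl\circ\widehat F$ and write $R_n(f)=\E\|\cl\circ\widehat F-f\|^2_{L^2(P)}$.

\begin{theorem}\label{oracle}
For either penalty,
\begin{equation}\label{or}
R_n(f)\leq4\inf_{F\in\mathcal F_a}\Big\{\|F-f\|_{L^2(P)}^2+\pen(F)\Big\}+\frac{230}n .
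\end{equation}
\end{theorem}

Thus every $f$ with $\nu(f)<\infty$ is estimated at the rate $n^{-1+p/2}\ln(nd)$. Apart from the power of the logarithm, this is the rate of linear regression over an $l_p$ ball (\cite{RWY}). When $s_p>1$, the exponent cannot be improved uniformly over the sets $\{\nu(f)\leq C\}$, by Theorem \ref{main} and the lower bound of \cite{St}. Combining the approximation results with Theorem \ref{oracle}, we obtain the following rates.

\begin{theorem}\label{rates}
Fix $p\in(0,1)$, use the penalty $\pen_2$, and let $|f|\leq1$.
\begin{itemize}
\item[(i)] For every $s>0$ and $f\in\mathcal H^s_d(M)$,
$$R_n(f)\leq Cn^{-\frac{2s}{2s+d}}\ln^Cn.$$
\item[(ii)] Let $f=f_K\circ\dots\circ f_1$, where $f_k:[0,1]^{d_{k-1}}\to[0,1]^{d_k}$, $d_0=d$ and $d_K=1$. Suppose that each coordinate of $f_k$ depends on $t_k$ of its arguments and belongs to $\mathcal H^{s_k}_{t_k}(M)$ with $s_k>1$. If $p_*=\max_k\frac{2t_k}{2s_k+t_k}\leq p$, then
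$$R_n(f)\leq C\max_kn^{-\frac{2s_k}{2s_k+t_k}}\ln^Cn\,\ln(nd),$$
where $C$ does not depend on $d_0,\dots,d_K$.
\item[(iii)] If $f$ continues analytically to a complex neighborhood of $[0,1]^d$, then
$$R_n(f)\leq Cn^{-1}\ln^Cn.$$
\end{itemize}
With the penalty $\pen_1$, statement (i) holds when $s_p>1$ and $s\leq s_p$, and statement (ii) holds when $p_*=p$.
\end{theorem}

The estimator uses no knowledge of the smoothness or of the compositional structure. Up to logarithms, the rate in (i) is minimax optimal (\cite{St}), the rate in (ii) is the one obtained in \cite{SH} with a prescribed architecture and sparsity, and the rate in (iii) is parametric. A suitable $p$ for (ii) exists whenever that rate is faster than $n^{-1/2}$.

Theorem \ref{relu} shows that ReLU networks cannot give the same bounds. Take $P$ uniform, $f\in C^2$ non-affine and $\pen=\pen_1$. The infimum in \eqref{or}, taken over $\mathcal F_\sigma$, is then at least $c\inf_{0<\eps\leq1}(\eps^2+n^{p/2-1}\eps^{-\kappa p})$. Since $\kappa p\geq1/20$ for $p\leq1/22$, this is at least $cn^{-43/44}$ for every choice of $p$.

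We leave open the boundedness of $B_{p,s}$ at $s=s_p$, the exact logarithmic factors, and compositions of rougher functions than those in (ii).

\section{Proofs}

The activation is $a(x)=|x|$, except in the proof of Theorem \ref{relu}. Fix an integer $r>1+d/p$ and put $\beta=d(1-p/2)$. The condition $s_p>1$ means that $\beta>p$, and then $\beta=ps_p$. Lemma \ref{grid} relies on two auxiliary lemmas.

\begin{lemma}\label{calc}
(a) If $\|u\|_\infty,\|v\|_\infty\leq1$, then $\nu(uv)\leq C(1+\nu(u)+\nu(v))$.

(b) Let $\psi\in C^r(\R^d)$ be $1$-periodic in each variable. For all $N>0$ and $\bb\in\R^d$, the function $u(\x)=\psi(N\x+\bb)$ satisfies $\nu(u)\leq C(1+N)^p\|\psi\|_{C^r}^p$.
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{rules}, \eqref{square} and $uv=(\frac{u+v}2)^2-(\frac{u-v}2)^2$.

For (b), let first $\|u\|_\infty\leq1$. Applying (a) to $u^k=u^{\lfloor k/2\rfloor}u^{\lceil k/2\rceil}$ gives, by induction, $1+\nu(u^k)\leq C^{\lceil\log_2k\rceil}(1+\nu(u))$. This is polynomial in $k$, so the power series of the cosine yields
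\begin{equation}\label{cos}
\nu(\cos\pi u)\leq C(1+\nu(u)).
\end{equation}
Let $\omega(t)=\operatorname{dist}(t,2\Z)$, so that $\cos\pi t=\cos\pi\omega(t)$ and $g_j(x)=\omega(2^jx)$. Let $\ell$ be an affine function whose coefficients have absolute sum $S$, and let $j\geq2$ be the least integer with $2^{j-1}\geq S$. On $[0,1]^d$ we have
\begin{equation}\label{wave}
\omega\circ\ell=g_j\circ(2^{-j}\ell+1/2).
\end{equation}
By \eqref{saw} and \eqref{cos}, $\nu(\cos\pi\ell)\leq C(1+S)^p$. Finally,
$$\psi(N\x+\bb)=\sum_{\bk\in\Z^d}|\widehat\psi(\bk)|\cos\pi(2N\bk\cdot\x+\theta_\bk),$$
where $\theta_\bk\in[0,2)$ and $|\widehat\psi(\bk)|\leq C\|\psi\|_{C^r}(1+\|\bk\|_1)^{-r}$. As $(r-1)p>d$, the claim follows from \eqref{rules}.
\end{proof}

The second lemma is a form of Kashin's representation (\cite{K}, \cite{LV}). We include the standard proof.

\begin{lemma}\label{kashin}
For every $m\geq1$ there are $z^1,\dots,z^{25m}\in\{-1,1\}^m$ such that each $v\in[-1,1]^m$ equals $m^{-1/2}\sum_j\gamma_jz^j$ for some $\gamma_j\in[-1,1]$.
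\end{lemma}

\begin{proof}
Choose the $z^j$ independently and uniformly. For a unit vector $y$, Khintchine's inequality gives $\E|\langle z^j,y\rangle|\geq1/2$. By symmetrization and contraction,
$$\E\sup_{\|y\|_2=1}\sum_j\big(\E|\langle z^j,y\rangle|-|\langle z^j,y\rangle|\big)\leq2\,\E\Big\|\sum_jz^j\Big\|_2\leq10m .$$
Hence some choice satisfies $m^{-1/2}\sum_j|\langle z^j,y\rangle|\geq\sqrt m\|y\|_2\geq\|y\|_1$ for all $y$. The left side is the support function of the convex set $\{m^{-1/2}\sum_j\gamma_jz^j:|\gamma_j|\leq1\}$, and the right side is that of $[-1,1]^m$.
\end{proof}

\textit{Proof of Lemma \ref{grid}.} We write $h$ as a sum of fast periodic patterns multiplied by slowly varying amplitudes. A splitting of this kind, with ridge functions as patterns and one extra layer, gives a square root saving in \cite{Ma}. Here the patterns come from Lemma \ref{kashin}, which also limits their number, and the splitting is applied again to the amplitudes.

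Let $T(N)$ be the supremum, over $\bb$ and $(v_\bk)$, of the infimum of $\nu(h)$ over continuous $h$ with the prescribed values. We need not require $|h|\leq1$, because $\nu(\cl\circ h)\leq2+2\nu(h)$. Fix a smooth function $\chi$ that equals $1$ on $[0,1/2]^d$ and is supported in $(-1/4,3/4)^d$. For bounded $N$ the function $\sum_\bk v_\bk\chi(N\x+\bb-\bk)$ has bounded $C^r$ norm. Cutting it off outside the cube and extending it with period $2$, we see from Lemma \ref{calc}(b) that $T$ is bounded on bounded intervals.

Now let $N=MR$, where $M$ is a positive even integer and $R\geq1$. Each $\bk\in\Z^d$ has a unique representation
$$\bk=\bk(\bl,\be,\bi)=M\bl+\tfrac M2\be+\bi,\qquad\bl\in\Z^d,\quad\be\in\{0,1\}^d,\quad\bi\in\{0,\dots,\tfrac M2-1\}^d,$$
and $Q_\bk(N,\bb)\subset Q_\bl(R,\bb/M-\be/2)$. Lemma \ref{kashin} with $m=(M/2)^d$ gives numbers $\gamma_{j,\be,\bl}\in[-1,1]$ such that
$$v_{\bk(\bl,\be,\bi)}=m^{-1/2}\sum_{j=1}^{25m}\gamma_{j,\be,\bl}\,z^j_\bi .$$
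Choose functions $h_{j,\be}$ that equal $\gamma_{j,\be,\bl}$ on $Q_\bl(R,\bb/M-\be/2)$ and have $\nu(h_{j,\be})\leq T(R)+1$. Put
$$u_{j,\be}(\x)=\sum_{\bl,\bi}z^j_\bi\,\chi\big(N\x+\bb-\bk(\bl,\be,\bi)\big).$$
This is a $1$-periodic function of $R\x+\bb/M$ with $C^r$ norm at most $CM^r$, so $\nu(u_{j,\be})\leq CM^{rp}R^p$. On the cell with index $\bk(\bl,\be',\bi)$ it equals $z^j_\bi$ if $\be'=\be$, and $0$ otherwise.

The expression $(|u+t|-|u-t|)/2$ equals $ut$ when $u=\pm1$ and $|t|\leq1$. It vanishes for every $t$ when $u=0$. Therefore
$$h=\frac1{2\sqrt m}\sum_{j,\be}\big(|u_{j,\be}+h_{j,\be}|-|u_{j,\be}-h_{j,\be}|\big)$$
takes the prescribed values. Since $m^{1-p/2}\leq M^\beta$, the rules \eqref{rules} give
\begin{equation}\label{rec}
T(MR)\leq CM^\beta\big(T(R)+M^{rp}R^p\big).
\end{equation}

As $\beta>p$, we can fix $\theta\in(0,1)$ with $rp\theta\leq(\beta-p)(1-\theta)$. For large $N$ choose an even $M\in[N^{\theta/2},N^\theta]$. Then $1\leq R\leq N^{1-\theta/2}$ and $M^{rp}R^p\leq R^\beta$. By \eqref{rec}, the function $\tau(N)=1+N^{-\beta}T(N)$ satisfies $\tau(N)\leq C\tau(R)$. After $O(\ln\ln N)$ such steps the argument is bounded, so $\tau(N)\leq C\ln^CN$. \qed

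\bigskip
\textit{Proof of the upper bounds in Theorem \ref{main}.} Suppose first that $s_p>1$. We use tensor product Daubechies wavelets of class $C^r$ with more than $s$ vanishing moments (\cite{D}). They provide a finite set of functions $\psi\in C^r(\R^d)$, supported in $[0,K/2]^d$ for some integer $K$, such that each $f\in\mathcal H^s_d(1)$ has a uniformly convergent expansion
$$f=\sum_{j\geq0}f_j,\qquad f_j(\x)=C2^{-js}\sum_\psi\sum_{\bk\in\Z^d}v_{j,\psi,\bk}\,\psi(2^j\x-\bk),\qquad|v_{j,\psi,\bk}|\leq1 .$$
Fix $j$, $\psi$ and a residue class $\bk_0+K\Z^d$, and put $N=2^j/K$ and $\bb=-\bk_0/K$. The term with $\bk=\bk_0+K\bl$ vanishes on the cube outside $Q_\bl(N,\bb)$. Hence the inner sum over this class equals
$$h(\x)\,\Psi(N\x+\bb),\qquad\text{where}\quad\Psi(\mathbf y)=\sum_{\bl\in\Z^d}\psi(K(\mathbf y-\bl))$$
and $h$ is given by Lemma \ref{grid} for the values $v_{j,\psi,\bk_0+K\bl}$. Both parts of Lemma \ref{calc} now give
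$$\nu(f_j)\leq C2^{-jsp}\big(2^{j\beta}(1+j)^C+2^{jp}\big)\leq C2^{jp(s_p-s)}(1+j)^C.$$
If $s>s_p$, these bounds are summable and $\nu(f)\leq C$. If $s\leq s_p$, we use $\|f_j\|_\infty\leq C2^{-js}$ to truncate the series, with error $\eps/2$, at a level $J$ with $2^J\leq C\eps^{-1/s}$. The truncated sum has $\nu\leq C\eps^{p(1-s_p/s)}\ln^C\frac1\eps$, as required.

If $s_p=1$ and $s>1$, then $d=1$, and there is $q<2/3\leq p$ with $1<s_q<s$. The claim follows from the case already proved, since $\pn Fp\leq\pn Fq$. \qed

\bigskip
For Lemma \ref{offset} we need three known inequalities. Let $(v_t)$ be a bounded family in $\R^n$, let $(b_t)$ be a bounded family of numbers, and let the $\phi_i$ be $1$-Lipschitz. With $|v_t|$ taken coordinatewise,
\begin{align}
\E\sup_t\Big\{\sum_i\xi_i\phi_i(v_{t,i})-b_t\Big\}&\leq\E\sup_t\{\langle\xi,v_t\rangle-b_t\},\label{c1}\\
\E\sup_te^{\langle\xi,|v_t|\rangle}&\leq\E\sup_te^{\langle\xi,v_t\rangle},\label{c2}\\
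\ln\E\exp\sup_t\Big\{\langle\xi,v_t\rangle-\frac12\|v_t\|_2^2-b_t\Big\}&\leq\E\sup_t\{\langle\xi,v_t\rangle-b_t\}.\label{c3}
\end{align}
The first two are the contraction inequalities for random signs of \cite{MZ} and \cite[(4.20)]{LT}, applied conditionally on the $|\xi_i|$. The third follows from the inequality
$$\E\exp\inf_y\big\{G(y)+\tfrac12\|\xi-y\|_2^2\big\}\leq\exp\E G(\xi)$$
of \cite{BG}, applied to the Lipschitz function $G(y)=\sup_t\{\langle y,v_t\rangle-b_t\}$.

Below we write $\langle\xi,F\rangle=\sum_i\xi_iF(\x_i)$. The next lemma uses exponential moments as in \cite{GRS}. The depth is absent from it because $a$ is even.

\begin{lemma}\label{small}
Let $H_N$ be the supremum of $\langle\xi,G\rangle$ over the formulas $G$ with at most $N$ leaves and $\pn G1\leq1$. For $\theta>0$,
$$\E e^{\theta H_N}\leq2(d+2)N^{\log_2N}e^{\theta^2n/2}.$$
\end{lemma}

\begin{proof}
Let $\mathcal P_N$ be the set of the functions $|G|$ for these formulas, and let $E_N=\E\sup_{u\in\mathcal P_N}e^{\theta\langle\xi,u\rangle}$. Then $E_1\leq(d+2)e^{\theta^2n/2}$. Because the inputs are non-negative, every formula is a sum $\sum_i\pm|G_i|$, where the subformulas $G_i$ partition its leaves. So each $G$ in the definition of $H_N$ lies in the convex hull of $\mathcal P_N\cup-\mathcal P_N$, and $\E e^{\theta H_N}\leq2E_N$.

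Let $G$ have exactly $N\geq2$ leaves. Deleting its outermost unary operations does not change $|G|$, so we may assume that the sum above has at least two terms. Each term then has at most $N-1$ leaves, and at most one has more than $N/2$. Since $|G|=|-G|$, we may assume that a term with the most leaves has the sign $+$. Consequently,
$$\mathcal P_N\subset\big\{|u|:\ u\in\operatorname{conv}(\mathcal P_{N-1}\cup-\mathcal P_{\lfloor N/2\rfloor})\big\}.$$
By \eqref{c2} and the symmetry of $\xi$, we get $E_N\leq E_{N-1}+E_{\lfloor N/2\rfloor}$. Hence $E_N\leq NE_{\lfloor N/2\rfloor}$, and iterating gives $E_N\leq N^{\log_2N}E_1$.
\end{proof}

\textit{Proof of Lemma \ref{offset}.} Put $B=A\ln(nd)$, and let $Z(F)$ be the expression under the supremum, so that
$$Z(F)=\tfrac12\|\xi\|_2^2-\tfrac12\|\xi-\Phi(F)\|_2^2-BD(F).$$
For a leaf of weight $w$ put $u=\sqrt n|w|$. We will use the inequality
\begin{equation}\label{log}
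\min\{u,1\}^p\leq2\ln(1+u^p).
\end{equation}

\textit{Step 1: rounding.} If $D(F)>n$, then $Z(F)\leq(\|\xi\|_2^2/2-n)_+$. This variable is at most $(\|\xi\|_2^2-n)^2/(8n)$, so its mean is at most $1/4$.

Let $D(F)\leq n$ and $\delta=n^{-2/(1-p)}$. Round each $u$ down to a multiple of $\delta$ and delete the zero leaves. We call the result $F'$ a \textit{rounded} formula. It has $D(F')\leq D(F)$ and, by \eqref{log}, at most $N=\lceil2n/\delta\rceil$ leaves. By \eqref{pert} and \eqref{log},
$$\|\Phi(F)-\Phi(F')\|_2\leq\sum\min\{u,\delta\}\leq2\delta^{1-p}D(F)\leq2/n .$$
If $Z(F)>0$, then $\|\xi-\Phi(F)\|_2\leq\|\xi\|_2$, and so $Z(F)\leq Z(F')+2\|\xi\|_2/n+2/n^2$. The last two terms have total mean at most $2$. Let $Z^*$ be the supremum of $Z$ over rounded formulas. It now suffices to prove that
\begin{equation}\label{goal}
\E e^{Z^*}\leq2e,
\end{equation}
because then $\E(Z^*)_+\leq\ln(1+2e)<2$.

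\textit{Step 2: skeletons.} Call a leaf of a rounded formula \textit{large} if $u\geq1$ and \textit{small} otherwise. By \eqref{log}, the small leaves have total absolute weight at most $2\sqrt n$. Suppose that there are $k\geq1$ large leaves. The routes from them to the root form a binary tree with $2k-1$ segments, one above each large leaf and one above each branching point.

Along a segment, the incoming value $t$ undergoes sign changes, absolute values and additions of formulas with only small leaves. Since $|-t+G|=|t-G|$, the segment computes a map of one of the four types
$$t\mapsto\pm t+G_0,\qquad\qquad t\mapsto\pm\big|\cdots\big||t+G_1|+G_2\big|\cdots+G_N\big|+G_0 .$$
Here the $G_j$ have only small leaves and may be zero. The number of absolute values can be taken to be exactly $N$: there are fewer than $N$ non-zero $G_j$, and zero terms with $j\geq2$ can be inserted or deleted because $a$ is idempotent. We call the positions of the $G_j$ \textit{slots}. Each small leaf belongs to exactly one slot, and there are at most $4N^2$ slots.

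The \textit{skeleton} $\Sigma$ of the formula consists of the binary tree, the large leaves and the types of the segments. If $k=0$, the skeleton is a single slot. Let $D(\Sigma)$ be the contribution of the large leaves to $D$.

\textit{Step 3: one skeleton.} Fix $\Sigma$ and put $\Lambda=B\sqrt n/2$. Let each slot range independently over all formulas with at most $N$ leaves and $\pn G1\leq2\sqrt n$. For an expression $U$ containing some of the slots, let $\mu$ be the sum of $\pn G1$ over those slots, and put
$$\Gamma(U)=\E\sup\{\langle\xi,U\rangle-\Lambda\mu\},$$
the supremum being over their contents. The quantity $\Gamma$ vanishes on a large leaf and is unchanged by a change of sign. It is additive on sums of expressions with disjoint sets of slots. By \eqref{c1}, it does not increase when $a$ or the $\phi_i$ are applied. On one slot it is at most $2\sqrt n\,\E(H_N-\Lambda)_+$.

We bound the last quantity by using $t_+\leq e^{\theta t}/\theta$ and Lemma \ref{small} with $\theta=\Lambda/n$. For the whole expression $F$ this gives
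$$\E\sup\{\langle\xi,\Phi(F)\rangle-\Lambda\mu\}\leq8N^2\sqrt n\,\E(H_N-\Lambda)_+\leq32n(d+2)N^{2+\log_2N}e^{-B^2/8}.$$
As $\ln N$ is at most a multiple of $\ln n$ depending only on $p$, the right side is at most $1$ when $A=A(p)$ is large.

For a rounded formula $F$ with skeleton $\Sigma$, inequality \eqref{log} gives $\Lambda\mu\leq B(D(F)-D(\Sigma))$. Hence, by \eqref{c3}, the supremum $Z_\Sigma$ of $Z$ over these formulas satisfies $\E e^{Z_\Sigma}\leq e^{1-BD(\Sigma)}$.

\textit{Step 4: summation.} For $k$ large leaves there are at most $4^k$ trees and $16^k$ choices of types. A large leaf is determined by an input coordinate, a sign and a value $u\in\delta\Z$ with $u\geq1$. Therefore
$$\sum_\Sigma e^{-BD(\Sigma)}\leq\sum_{k\geq0}\Big(128(d+1)\sum_{u\in\delta\Z,\,u\geq1}(1+u^p)^{-B}\Big)^k .$$
If $pB\geq4$, then $(1+u^p)^{-B}\leq2^{-B/2}u^{-2}$ for $u\geq1$, and the inner sum is at most $2^{1-B/2}/\delta$. For large $A=A(p)$ the expression in parentheses is thus at most $1/2$. Since $e^{Z^*}\leq\sum_\Sigma e^{Z_\Sigma}$, this proves \eqref{goal}. \qed

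\bigskip
\textit{Proof of the lower bounds in Theorem \ref{main}.} Let $\eps$ be small. Using disjoint smooth bumps, we find $m\asymp\eps^{-d/s}$ points at which the functions of $\mathcal H^s_d(1)$ take every pattern of values $\pm2\eps$. Let $B>B_{p,s}(\eps)$. Each sign pattern is then realized at these points by a network with $\pn Fp\leq B$ and with absolute values in $[\eps,3\eps]$.

Repeat each point $k=\lfloor(20\eps)^{-2}\rfloor$ times, and apply Lemma \ref{offset} with $n=km$ and $\phi_i(t)=t$. At each point, choose the sign of the sum of the $k$ corresponding coordinates of $\xi$. With \eqref{dom} we get
$$5+A\ln(nd)n^{p/2}B^p\geq m\Big(\eps\sqrt{2k/\pi}-\frac92k\eps^2\Big)\geq\frac m{40}.$$
As $n\leq m\eps^{-2}$, it follows that $B^p\geq c\,\eps^pm^{1-p/2}/\ln\frac1\eps$. For $s_p>1$ this is the stated bound.

If $s<s_p=1$, note that a network is Lipschitz with constant $\pn F1\leq\pn Fp$, while $\mathcal H^s_1(1)$ contains functions that are not Lipschitz. \qed

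\bigskip
\textit{Proof of Theorem \ref{relu}.} Let $u$ be a continuous piecewise linear function on $\R$ with successive slopes $b_1,\dots,b_k$, and put $b_0=b_{k+1}=0$. For $0\leq q<1$ define
$$V_q(u)=\sum_{i=0}^k|b_{i+1}-b_i|^q,\qquad\text{where }0^0=0.$$
This functional is even and subadditive. Moreover,
\begin{equation}\label{var}
V_q(\sigma\circ u)\leq2^{1-q}V_q(u).
\end{equation}
To see this, add the isolated zeros of $u$ to its breakpoints and consider a maximal run of pieces on which $u\leq0$. The slope $b$ before the run and the slope $b'$ after it satisfy $b\leq0\leq b'$. The increments from $b$ to $b'$ contribute at least $(b'-b)^q$ to $V_q(u)$. They contribute $|b|^q+|b'|^q\leq2^{1-q}(b'-b)^q$ to $V_q(\sigma\circ u)$, and all other increments are unchanged. The analogue of \eqref{var} for $q=1$ underlies the results of \cite{NGBU} and \cite{NN2} on univariate ReLU networks.

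\textit{Step 1: approximation forces large $V_q$.} There are a unit vector $\be$ and a small cube, with an edge parallel to $\be$, on which $\partial_\be^2f$ has constant sign and absolute value at least $c_0>0$. By Fubini's theorem, this cube contains a segment of fixed length, parallel to $\be$, over which $|F-f|$ has integral at most $C\eps$. We restrict all formulas to the line through this segment.

Cut the segment into intervals of length $3h$. On at least half of them the integral of $|F-f|$ is at most $C\eps h$. Each of these has a point in its middle third where the second difference of $F-f$ with step $h$ is at most $C\eps$ in absolute value. Let $h$ be a sufficiently large multiple of $\sqrt\eps$. The second difference of $F$ at that point then has absolute value at least $c_0h^2/2$. Hence the jumps of $F'$ inside the interval have absolute sum at least $c_0h/2$. Adding over the intervals gives
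\begin{equation}\label{low}
V_q(F)\geq ch^{q-1}\geq c\,\eps^{-(1-q)/2}.
\end{equation}
A leaf of weight $w$ has $V_q\leq2|w|^q$. Also $|u|=\sigma(u)+\sigma(-u)$, so $V_p(|u|)\leq4V_p(u)$. Thus $V_p(F)\leq2\cdot4^L\pn Fp^p$ for $F\in\mathcal F_a$ of depth $L$, which proves the second claim.

\textit{Step 2: balancing a ReLU formula.} We use the balancing method of \cite{BCE}. If $G$ is a subformula of a ReLU formula $F$, then
$$F=\min\{U,\max\{T,\pm G+S\}\},\qquad T\leq U,$$
where each of $S,T,U$ is a ReLU formula that uses only leaves outside $G$, each at most once. The values $T=-\infty$ and $U=\infty$ are allowed. This follows by induction along the route from $G$ to the root. An addition shifts $S,T,U$, a sign change reflects them, and $\sigma$ replaces $T,U$ by $\sigma(T),\sigma(U)$.

Since $\max\{T,y\}=T+\sigma(y-T)$ and $\min\{U,y\}=U-\sigma(U-y)$, inequality \eqref{var} gives
\begin{equation}\label{bal}
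V_q(F)\leq4^{1-q}\big(V_q(G)+V_q(S)+2V_q(T)+2V_q(U)\big),
\end{equation}
where the terms for infinite $T$ or $U$ are omitted.

Now give the leaves positive sizes with sum $m$, fix $\theta\in(0,1)$, and let $G$ be a minimal subformula of size greater than $(1-\theta)m$. Then $S,T,U$ have sizes at most $\theta m$. Also, $G$ is either a leaf or a sum of two formulas of sizes at most $(1-\theta)m$.

\textit{Step 3: two choices of sizes.} First delete the zero leaves, take the sizes $|w|$, and let $\theta=20^{-2/(1-p)}$. Choose $q\in[\frac{1+p}2,1)$ so close to $1$ that $4^{1-q}(1-\theta)^{q-p}\leq1$. We also have $5\cdot4^{1-q}\theta^{q-p}\leq1$. We claim that
$$V_q(F)\leq8\pn F1^{q-p}\pn Fp^p .$$
This follows from \eqref{bal} by induction on the number of leaves, starting from the zero formula. Indeed, by the two conditions on $q$, each leaf of $F$ contributes at most $8m^{q-p}|w|^p$ to the resulting bound. If $G$ is itself a leaf, we use $4V_q(G)\leq8|w|^q\leq8m^{q-p}|w|^p$. Hence $V_q(F)\leq8\pn Fp^q$, and \eqref{low} proves the first claim with $\kappa=(1-q)/(2q)>0$.

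Next take all sizes equal to $1$, $\theta=1/2$ and $q=0$. Since $4\cdot7\leq2^5$, the same induction shows that $V_0\leq8N^5$ for a ReLU formula with $N$ leaves. By \eqref{low}, a formula with at most $N=\lfloor c\eps^{-1/10}\rfloor$ leaves is then more than $2\eps$ away from $f$ in $L^1$. By \eqref{pert}, keeping only the $N$ largest leaves changes $F$ by at most $N^{1-1/p}\pn Fp$. Therefore $\pn Fp\geq\eps N^{1/p-1}$, which gives the exponent $(1-11p)/(10p)$. We let $\kappa$ be the larger of the two exponents. \qed

\bigskip
\textit{Proof of Theorem \ref{oracle}.} Both penalties satisfy $n\pen(F)\geq30A\ln(nd)D(F)$. Put $v_F=(F(X_i)-f(X_i))_{i\leq n}$ and $\widehat v=v_{\widehat F}$, and fix $G\in\mathcal F_a$. The definition of $\widehat F$ gives
\begin{align*}
\tfrac12\|\widehat v\|_2^2+\tfrac n2\pen(\widehat F)\leq{}&\|v_G\|_2^2+n\pen(G)-2\langle\xi,v_G\rangle+1\\
&+4\big\{\langle\xi,\widehat v/2\rangle-\tfrac12\|\widehat v/2\|_2^2-\tfrac n8\pen(\widehat F)\big\}.
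\end{align*}
Apply Lemma \ref{offset} conditionally on the design, with $\phi_i(t)=(t-f(X_i))/2$. We obtain
\begin{equation}\label{emp}
\E\big[2\|\widehat v\|_2^2+n\pen(\widehat F)\big]\leq4n\big(\|G-f\|_{L^2(P)}^2+\pen(G)\big)+84 .
\end{equation}

To pass to the $L^2(P)$ norm we use symmetrization with an offset, as in \cite{LRS}. Let $e_F=(\cl\circ F-f)^2\in[0,4]$ and
$$S=\E\sup_F\Big\{n\int e_F\,dP-2\sum_ie_F(X_i)-n\pen(F)\Big\}.$$
Introduce an independent copy of the design and write $e'-2e=\frac32(e'-e)-\frac12(e'+e)$. Exchanging the two samples according to independent random signs $\rho_i$ and splitting the supremum in two gives
$$S\leq\E\sup_F\Big\{3\sum_i\rho_ie_F(X_i)-\sum_ie_F(X_i)-n\pen(F)\Big\}.$$
By Jensen's inequality we may replace $3\rho_i$ by $\gamma\xi_i$, where $\gamma=3\sqrt{\pi/2}$. The functions $\phi_i(t)=(\cl(t)-f(X_i))^2/(2\gamma)$ are $1$-Lipschitz, and $e_F\geq e_F^2/4$. As $2\gamma^2=9\pi<30$, Lemma \ref{offset} yields
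$$S\leq9\pi\,\E\sup_F\Big\{\langle\xi,\Phi(F)\rangle-\frac12\|\Phi(F)\|_2^2-\frac{n\pen(F)}{9\pi}\Big\}\leq45\pi .$$
Finally, $\sum_ie_{\widehat F}(X_i)\leq\|\widehat v\|_2^2$ because $|f|\leq1$. So $nR_n(f)$ is at most $S$ plus the left side of \eqref{emp}, and $84+45\pi<230$. \qed

\bigskip
For part (iii) of Theorem \ref{rates} we need networks with very few paths.

\begin{lemma}\label{few}
Let $f$ continue analytically to a complex neighborhood of $[0,1]^d$. For every integer $m\geq2$ there is $F\in\mathcal F_a$ with $\|F-f\|_\infty\leq C2^{-m}$ that has at most $m^C$ paths of non-zero weight, each with $|w_\pi|\leq2^{Cm}$.
\end{lemma}

\begin{proof}
The Chebyshev coefficients of $f$ decay geometrically. Truncating and rounding, we get a polynomial $P_m$ of degree $O(m)$ with $\|P_m-f\|_\infty\leq2^{-m}$, whose coefficients are dyadic rationals with $O(m)$ bits. Sums and products of polynomially many integers of polynomial length are computed by Boolean circuits with fan-in two and logarithmic depth (for products, see \cite{BCH}). Fix an integer $C_0\geq\|f\|_\infty+1$. For $\bk\in\{0,\dots,2^m\}^d$, the binary digits of $P_m(2^{-m}\bk)+C_0$ are therefore computed from those of $\bk$ in depth $O(\ln m)$.

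Replace negation by $1-u$ and conjunction by $(u+v-|u-v|)/2$, unroll the circuits, and add the output digits with their place values. This gives a formula with $m^{O(1)}$ leaves, of weights at most $m^{O(1)}$, that computes $P_m(2^{-m}\bk)$ from the digits of $\bk$.

It remains to produce these digits. Let $\eta=1/(4d+2)$, $\delta\in[0,1)$ and $y=2^mx_i+\delta$. If $\operatorname{dist}(y,\Z)\geq\eta$, then the $j$-th binary digit of $\lfloor y\rfloor$, $0\leq j\leq m$, equals
$$\tfrac12+\tfrac12\cl\Big(2^j\eta^{-1}\big(\omega(2^{-j}y-\tfrac12)-\tfrac12\big)\Big).$$
By \eqref{wave}, this is a formula with $O(m)$ leaves of weights at most $2^{O(m)}$. Substituting it, we get a formula $F_\delta$ that is within $C2^{-m}$ of $f(\x)$ whenever the distance condition holds in all $d$ coordinates.

Take $\delta=0,2\eta,\dots,4d\eta$. Each coordinate violates the condition for at most one of these $2d+1$ shifts. The median of the $F_\delta$ is thus accurate at every point (medians of shifted networks are used in this way in \cite{LSYZ}). The median is a fixed expression in maxima and minima, so it changes the number of leaves and their weights by bounded factors.
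\end{proof}

\textit{Proof of Theorem \ref{rates}.} In each case we insert a suitable network into \eqref{or}.

(i) Choose $q\leq p$ with $s_q>1$ and $s_q\geq s$. For $\pen_1$ take $q=p$. By Theorem \ref{main} and \eqref{dom}, there is a network with uniform error at most $\eps$ and penalty at most
$$Cn^{q/2-1}\eps^{q-d(1-q/2)/s}\ln^C\frac1\eps\,\ln n=C\eps^2\big(n\eps^{2+d/s}\big)^{q/2-1}\ln^C\frac1\eps\,\ln n .$$
Take $\eps=cn^{-s/(2s+d)}$.

(ii) We have $s_k>1$ and $s_k\geq t_k(1/p_*-1/2)$. By Theorem \ref{main} in dimension $t_k$, each coordinate of $f_k$ is approximated within $1/n$ by a formula $G$ with $\pn G{p_*}\leq C\ln^Cn$. The same holds after clipping $G$ to $[0,1]$. Substituting formulas $H_i$ for the inputs of $G$ gives a formula whose norm is at most $\pn G{p_*}\max\{1,\max_i\pn{H_i}{p_*}\}$. The composition $F$ of all the approximants therefore has $\pn F{p_*}\leq C\ln^Cn$. The maps $f_k$ are Lipschitz in the maximum norm with constants $t_kM$, so $\|F-f\|_\infty\leq C/n$. Now use \eqref{dom} with $q=p_*$, together with $1-p_*/2=\min_k2s_k/(2s_k+t_k)$.

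(iii) Lemma \ref{few} with $m=\lceil\log_2n\rceil$ gives a network with $\|F-f\|_\infty\leq C/n$ and $D(F)\leq C\ln^Cn$. \qed

\end{document}
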